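# The price of multiplicity for nested hypotheses on the intensity of a Poisson process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localising a change in a Poisson process amounts to testing $M$ nested hypotheses. We ask how much more data this requires than testing each hypothesis alone. For positive intensities bounded from above, we prove that the worst-case factor is of order $\log\log M$, so the known bisection bound cannot be improved. For exact identification among at most $M+1$ ordered intensities with values in $[R/\kappa,R]$, the worst-case factor is of order $\log\min(\kappa,\log M)$ for large $\kappa$ and $M$. In the other direction, the dependence on $M$ disappears when each hypothesis and its alternative are covered by a bounded number of convex sets lying far enough apart in $\mathbb L_2$. The procedure that achieves this is a weighted isotonic regression of the single decisions.

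## 1 Introduction

Fromont, Grela and Le Guével [Fromont et al., preprint] localise a jump in the intensity of a Poisson process by testing, for $k=1,\dots,M$, that no change has occurred before time $k/M$. They compute the minimax family-wise separation rates for three classes of jumps from a known baseline. Each time, they find that $M$ has no effect on the rate. Since nested hypotheses need no correction of the levels, one may suspect a general principle. Is testing nested hypotheses all together always as easy as testing the hardest of them? We show that it is not, find the order of the worst loss, and give a general mechanism that explains why no loss occurs for jumps.

We observe a Poisson process $N$ on $[0,1]$ with intensity $\lambda$ with respect to $L\,dt$, and we call $L$ the *size* of the observation. Its law is denoted by $P_\lambda$. The intensity belongs to a set $\mathcal S$ of functions with values in $(0,R]$, identified when equal almost everywhere. The hypotheses are sets $\mathcal S\supset H_1\supset\dots\supset H_M\neq\varnothing$. The main example is
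$$H_k=\{\lambda\in\mathcal S:\ \lambda=\lambda_0\text{ on }[0,k/M]\},\tag{1}$$
where $\lambda_0$ is a known constant. All procedures may be randomised. We fix $\alpha,\beta>0$ with $\gamma:=1-\alpha-\beta>0$, and set $\varepsilon=\alpha\wedge\beta$.

Let $d_2$ be the distance of $\mathbb L_2([0,1])$. Given $\mathcal S'\subset\mathcal S$, define
$$A_k(r)=\{\lambda\in\mathcal S':\ d_2(\lambda,H_k)\ge r\}.$$
A multiple test is a random set $\mathcal R\subset\{1,\dots,M\}$ of rejected indices. Following [Fromont et al., 2016], its Family-Wise Error Rate and Family-Wise Separation Rate are
$$\mathrm{FWER}(\mathcal R)=\sup_{\lambda\in\mathcal S}P_\lambda(\exists k\in\mathcal R:\ \lambda\in H_k),$$
$$\mathrm{FWSR}(\mathcal R)=\inf\Big\{r>0:\ \inf_{\lambda\in\mathcal S'}P_\lambda\big(\{k:\lambda\in A_k(r)\}\subset\mathcal R\big)\ge1-\beta\Big\}.$$
We write $\mathrm{mFWSR}(L)$ for the infimum of $\mathrm{FWSR}(\mathcal R)$ over the multiple tests with $\mathrm{FWER}(\mathcal R)\le\alpha$ at size $L$.

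A pair of sets $(H,A)$ is *testable at size $L$* if some test has level $\alpha$ on $H$ and power at least $1-\beta$ on $A$. The minimax separation rate of the hardest single hypothesis is
$$\rho(L)=\max_{k}\ \inf\{r>0:\ (H_k,A_k(r))\text{ is testable at size }L\}.$$
Each indicator $\mathbb 1_{k\in\mathcal R}$ is a test of $H_k$, so $\mathrm{mFWSR}(L)\ge\rho(L)$. By *price of multiplicity* we mean the factor $n$ needed for the converse inequality $\mathrm{mFWSR}(nL)\le\rho(L)$.

The closest general results come from the estimation of functionals. Donoho and Liu [Donoho and Liu, 1991] turn tests into an estimator by bisection. They lose only a constant when the tests improve quickly enough as the separation grows. The bisection of [Juditsky and Nemirovski, 2018] makes no such assumption and pays the logarithm of the number of steps, which here is $\log\log M$. We are not aware of an earlier proof that this factor can be necessary.

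Section 2 provides this proof. Section 3 removes the factor for tests built from linear statistics, with no assumption on their behaviour at larger separations. Section 4 translates the results into statements on confidence intervals, and Section 5 contains the proofs.

Our upper bounds use the following terminology. A *chain* is a sequence $(H_k,A_k)_{k\le M}$ of pairs of disjoint, possibly empty, subsets of $\mathcal S$, with $H_k$ non-increasing and $A_k$ non-decreasing. Set
$$a(\lambda)=\max\{k:\lambda\in H_k\},\qquad b(\lambda)=\min\{k:\lambda\in A_k\},$$
with $\max\varnothing=0$ and $\min\varnothing=M+1$. A statistic $\hat k\in\{0,\dots,M\}$ *has risk $\eta$* if
$$P_\lambda(\hat k<a(\lambda))\le\eta\quad\text{and}\quad P_\lambda(\hat k\ge b(\lambda))\le\eta\qquad\text{for all }\lambda\in\mathcal S.$$
When $A_k=A_k(r)$ and $\eta\le\varepsilon$, the multiple test $\mathcal R=\{k:k>\hat k\}$ satisfies $\mathrm{FWER}(\mathcal R)\le\alpha$ and $\mathrm{FWSR}(\mathcal R)\le r$.

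## 2 Minimax multiple tests for arbitrary nested hypotheses

We begin with the lower bound, which already holds for the hypotheses (1).

**Theorem 1 (Minimax lower bound).** *Let $0<\lambda_0<R$ and $\delta=\min(\lambda_0/2,R-\lambda_0)$. There exist $c,C>0$, depending only on $(\alpha,\beta)$, with the following property. Let $M\ge C$, $\kappa\ge\max(C,2R/\lambda_0)$ and $L\ge L_0(\alpha,\beta,\lambda_0,R,M)$. Then there is a finite set $\mathcal S=\mathcal S'$ of intensities with values in $[R/\kappa,R]$, containing $\lambda_0$ and depending on these parameters, such that the hypotheses (1) satisfy*
$$\rho(L)=0\qquad\text{and}\qquad\mathrm{mFWSR}(nL)\ge\frac{\delta}{\sqrt M}\quad\text{for all }n\le c\log(\kappa\wedge\log M).$$
*If one only asks for $\mathrm{mFWSR}(nL)>0$, then $\mathcal S$ can be chosen so that $\lambda\mapsto a(\lambda)$ is one-to-one.*

Thus every hypothesis can be tested against all its alternatives, while the family-wise rate stays above a bound that does not depend on $L$. In the construction, the change is invisible when it starts, and the binary digits of its date are displayed later by a few points each. Comparing the date with a given threshold requires only the first digit on which they differ. Localising it requires all the digits, which is a coupon collector problem.

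The matching upper bound is the bisection argument of [Donoho and Liu, 1991] and [Juditsky and Nemirovski, 2018], restated for chains.

**Proposition 1 (Minimax upper bound).** *Suppose that every pair of a chain is testable at size $L$. Then, for every integer $n\geq1$, there is a statistic $\hat k$ at size $nL$ with risk $\lceil\log_2(M+1)\rceil e^{-n\gamma^2/2}$. In particular, for any nested hypotheses,*
$$\mathrm{mFWSR}(nL)\le\rho(L)\qquad\text{for all }n\ge C(\alpha,\beta)\log(2+\log M).$$

Taking $\kappa\ge\log M$ in Theorem 1 shows that the worst-case price of multiplicity, for intensities with values in $(0,R]$, is of order $\log\log M$.

The dependence on $\kappa$ in Theorem 1 is also sharp when the task is to identify the intensity exactly.

**Theorem 2 (Upper bound for exact identification).** *Suppose that $\mathcal S'=\mathcal S$, that $\lambda\mapsto a(\lambda)$ is one-to-one, and that all intensities take values in $[R/\kappa,R]$. If $\rho(L)=0$, then*
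$$\mathrm{mFWSR}(nL)=0\qquad\text{for all }n\ge C(\alpha,\beta)\log\big(2+(\kappa\wedge\log M)\big).$$

Together with the last assertion of Theorem 1, this gives the worst-case price $\log(\kappa\wedge\log M)$ in such models, up to constants, for large $\kappa$ and $M$. The price stays bounded if the intensities are bounded away from zero.

## 3 Multiple tests based on linear statistics

### 3.1 Isotonic aggregation of single tests

Let $\phi_k\in\{0,1\}$ be a test of $H_k$ against $A_k$. Given weights $w_1,\dots,w_M>0$, let $\hat k_w$ be the smallest minimiser of
$$j\longmapsto\sum_{k=1}^jw_k(2\phi_k-1),\qquad j\in\{0,\dots,M\}.\tag{2}$$
Then $(\mathbb 1_{k>\hat k_w})_k$ is a monotone sequence of decisions with the smallest weighted number of disagreements with $(\phi_k)_k$.

For $w_k=2^k$, $\hat k_w$ is the last non-rejected index. This is the closed testing procedure [Marcus et al., 1976] used in [Fromont et al., preprint]. Its power requires all the tests with $k\ge b(\lambda)$ to reject at once, which has to be checked for each model. With well-chosen weights, it suffices to study the tests one at a time.

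Let $\mathcal G$ be a finite set of bounded measurable functions on $[0,1]$, of any cardinality. Define the centred vector
$$Z_\lambda=\Big(\int_0^1g(t)\,\big(dN_t-L\lambda(t)\,dt\big)\Big)_{g\in\mathcal G}.$$
We write $Z_R$ and $E_R$ when the intensity is the constant $R$.

**Theorem 3 (Isotonic aggregation).** *Let $(H_k,A_k)_{k\le M}$ be a chain, and let $\Psi_1,\dots,\Psi_M:\mathbb R^{\mathcal G}\to[0,\infty)$ be convex. Suppose that, for every $k$ and every $\lambda\in H_k\cup A_k$, the test $\phi_k$ takes the wrong decision only when $\Psi_k(Z_\lambda)\ge1$. Then there are deterministic weights $w$ such that $\hat k_w$ has risk*
$$36\,\max_kE_R\big[\Psi_k(Z_R)^2\big].$$

The maximum is a Markov bound on the error probability of one test, and multiplicity only multiplies it by $36$. Nothing is assumed on the dependence between the tests. The weights depend only on the joint law of the variables $\Psi_k(Z_R)$. They come from a fixed point argument and are not explicit.

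### 3.2 Hypotheses separated by convex sets

We say that a pair $(H,A)$ is *$(K,D)$-separated* if there are two families $(U_i)$ and $(V_j)$, each made of at most $K$ convex sets of functions with values in $[0,R]$, such that
$$H\subset\bigcup_iU_i,\qquad A\subset\bigcup_jV_j,\qquad d_2(U_i,V_j)\ge D>0\quad\text{for all }i,j.$$
Testing such a pair with one linear statistic for each $(U_i,V_j)$ is classical; see [Goldenshluger et al., 2015].

**Theorem 4 (Upper bound independent of $M$).** *If every pair of a chain is $(K,D)$-separated, then there is a statistic $\hat k$ at size $L$ with risk*
$$72K^2\exp\Big(-\frac{LD^2}{16R}\Big).$$

The convex sets used for different values of $k$ need not be related. For intensities bounded from below, testability of these sets already forces them to be separated.

**Corollary 1.** *Suppose that, for every $k$, the sets $H_k$ and $A_k(r)$ are covered respectively by at most $K$ convex sets $U_i$ and at most $K$ convex sets $V_j$ of functions with values in $[R/\kappa,R]$. Suppose also that every pair $(U_i,V_j)$ is testable at size $L$. Then, whatever $M$,*
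$$\mathrm{mFWSR}(nL)\le r\qquad\text{for all }n\ge\frac{4\kappa}{\gamma^2}\log\frac{72K^2}{\varepsilon}.$$

We now return to jumps. Let $\mathcal S$ be the set of all intensities with values in $(0,R]$, let $0\le\Delta\le R$, and consider two problems.

* *Known baseline.* The hypotheses are (1), and $\mathcal S'$ consists of the intensities $\lambda_0+\delta\mathbb 1_{(\tau,1]}$ in $\mathcal S$ with $|\delta|\ge\Delta$.
* *Unknown baseline.* $H_k$ states that $\lambda$ is constant on $[0,k/M]$, and $\mathcal S'$ consists of the intensities $c+\delta\mathbb 1_{(\tau,1]}$ in $\mathcal S$ with $c>0$ and $|\delta|\ge\Delta$.

**Corollary 2.** *Let $RL\ge1$ and $K=2+2\log_2\big(\sqrt{RL}\wedge(R/\Delta)\big)$, with $R/0=\infty$. In both problems, for every $M$,*
$$\mathrm{mFWSR}(L)\le\sqrt{\frac{128R}{L}\log\frac{72K^2}{\varepsilon}}.$$

For a known baseline, this recovers the rates of [Fromont et al., preprint]: $L^{-1/2}$ for fixed $\Delta>0$, and $\sqrt{\log\log L/L}$ for $\Delta=0$. The same bounds hold for an unknown baseline, and for $\Delta=0$ their order is that of the detection rate in [Fromont et al., 2022].

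We leave one case open. For fixed $\kappa$, we do not know whether the price is bounded for all nested hypotheses with intensities in $[R/\kappa,R]$, beyond the settings of Theorem 2 and Corollary 1.

## 4 Links with the minimal length of confidence intervals

Let $\tau:\mathcal S\to[0,1]$ be any parameter, for instance the date of the change, and take $\beta=\alpha<1/2$. Let $\mathcal L_\alpha(L)$ be the infimum of the lengths $\ell$ for which some statistic $\hat\tau$ at size $L$ satisfies
$$\inf_{\lambda\in\mathcal S}P_\lambda\big(\tau(\lambda)\in(\hat\tau-\ell,\hat\tau]\big)\ge1-\alpha.$$
We call $\tau$ *$\ell$-testable at size $L$* if all the pairs $(\{\tau\ge t\},\{\tau\le t-\ell\})$ are testable at that size. A confidence interval of length $\ell$ provides the tests $\mathbb 1_{\hat\tau<t}$. The next result describes how far the converse holds.

**Corollary 3.** *Let $0<\ell\le1$.*

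1. *If $\tau$ is $\ell$-testable at size $L$, then $\mathcal L_\alpha(nL)\le2\ell$ for all $n\ge C(\alpha)\log\log(16/\ell)$.*
2. *Let $\ell=1/M$ with $M$ large enough, and let $L$ be large enough. There is a model in which the date of the change is $\ell$-testable at size $L$, but $\mathcal L_\alpha(nL)\ge\sqrt\ell/4$ for all $n\le c(\alpha)\log\log(1/\ell)$.*
3. *If all the pairs $(\{\tau\ge t\},\{\tau\le t-\ell\})$ are $(K,D)$-separated and $LD^2\ge16R\log(144K^2/\alpha)$, then $\mathcal L_\alpha(L)\le\ell$.*

By the second assertion, a lower bound obtained by testing two level sets of $\tau$ can miss the minimal length by a polynomial factor, even when arbitrary priors are allowed on both sets.

## 5 Proofs

For intensities $\lambda$ and $\mu$ observed at size $L$, set $h=L\int_0^1(\sqrt\lambda-\sqrt\mu)^2$. The Hellinger affinity between $P_\lambda$ and $P_\mu$ is $e^{-h/2}$. Their total variation distance therefore satisfies
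$$\mathrm{TV}(P_\lambda,P_\mu)^2\le1-e^{-h}\le h.\tag{3}$$
By thinning, anything achievable at one size is achievable at all larger sizes. We also use the following standard amplification.

**Lemma 1.** *If $(H,A)$ is testable at size $L$, then for every integer $n\geq1$ there is a test at size $nL$ whose two error probabilities are at most $e^{-n\gamma^2/2}$.*

*Proof.* Assign each point of $N$ independently and uniformly to one of $n$ groups. This gives $n$ independent processes of size $L$. Apply the test to each of them, and reject when the proportion of rejections exceeds $\alpha+\gamma/2$. Hoeffding's inequality gives the bound. ∎

### 5.1 Proof of Theorem 1

**The model.** Set
$$\theta=\log\frac3\varepsilon,\qquad J=\Big\lfloor\min\Big(\log_2\frac M4,\ \frac{\varepsilon\kappa}{3\theta}\Big)\Big\rfloor,\qquad m=2^J,\qquad n^*=\frac1{2\theta}\log\frac J{4\log(2/\gamma)}.$$
If $C$ is large enough, then $J\geq1$ and $n^*\ge c\log(\kappa\wedge\log M)$ with $c=1/(4\theta)$. We take $L$ so large that
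$$\frac{2J\theta}{RL}\le\frac14\qquad\text{and}\qquad\frac{16R}{(R-\lambda_0)^2L}\le\frac\varepsilon3.$$
Choose $2J$ disjoint intervals $I_{j,x}\subset(1/2,3/4]$, for $1\le j\le J$ and $x\in\{0,1\}$, each of length $\theta/(RL)$. For $a\in\{0,\dots,m-1\}$, let $a_1,\dots,a_J$ be the binary digits of $a$, the most significant first.

Let $B$ be an integer, to be chosen below. Let $\xi$ range over the functions with values in $\{-1,1\}$ that are constant on each interval $((i-1)/(MB),i/(MB)]$. Define
$$\lambda_{a,\xi}(t)=\begin{cases}\lambda_0+\delta\,\xi(t)\mathbb 1_{(a/M,\,2m/M]}(t)&\text{if }t\le1/2,\\ R/\kappa&\text{if }t\in\bigcup_jI_{j,1-a_j},\\ R&\text{otherwise.}\end{cases}$$
Note that $2m/M\le1/2$. The set $\mathcal S$ consists of these intensities and of $\lambda_0$, and all their values lie in $[R/\kappa,R]$. We have $\lambda_{a,\xi}\in H_k$ if and only if $k\le a$. At size $L$, the count in $I_{j,x}$ has mean $\theta$ if $x=a_j$, and mean $\theta/\kappa$ otherwise.

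**Single tests.** Let $\psi=\mathbb 1\{N(3/4,1]>(R+\lambda_0)L/8\}$. By Chebyshev's inequality, $\psi$ tests $\lambda_0$ against $\mathcal S\setminus\{\lambda_0\}$ with error probabilities at most $\varepsilon/3$. For $k\ge m$ we have $H_k=\{\lambda_0\}$, and we use $\psi$.

For $1\le k<m$, inspect the intervals $I_{j,1-k_j}$ in increasing order of $j$. Put $\chi_k=k_j$ for the first $j$ whose interval contains a point, and put $\chi_k=0$ if they are all empty.

Consider the law $P_{\lambda_{a,\xi}}$. If $a=k$, all these intervals are empty with probability at least $1-J\theta/\kappa$. If $a\ne k$, let $j^*$ be the first index at which the digits of $a$ and $k$ differ, so that $k_{j^*}=\mathbb 1_{a<k}$. The counts with $j<j^*$ have mean $\theta/\kappa$, and the count with $j=j^*$ has mean $\theta$. In all cases,
$$P_{\lambda_{a,\xi}}(\chi_k\ne\mathbb 1_{a<k})\le\frac{J\theta}\kappa+e^{-\theta}\le\frac{2\varepsilon}3.$$
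Hence $\psi\chi_k$ tests $H_k$ against $\mathcal S\setminus H_k$ with error probabilities at most $\varepsilon$. This proves that $\rho(L)=0$.

**Localisation.** Work at size $nL$ with $n\le n^*$. Draw $a$ and $\xi$ independently and uniformly, and put $s=2^{\lfloor J/2\rfloor}$. We claim that every real statistic $T$ satisfies
$$\mathbb P(T-s<a\le T)\le\frac{3\gamma}4.\tag{4}$$

Fix $a$ and consider the law of $N$ on $[0,1/2]$, averaged over $\xi$. We use the usual second moment computation for random signs, as in [Ingster and Kutoyants, 2007]. The likelihood ratio of this law with respect to $P_{\lambda_0}$ has second moment
$$\mathbb E_{\xi,\xi'}\exp\Big(\frac{nL\delta^2}{\lambda_0}\int_{a/M}^{2m/M}\xi\xi'\Big)\le\cosh\Big(\frac{nL\delta^2}{\lambda_0MB}\Big)^{MB}\le\exp\Big(\frac{(n^*L)^2\delta^4}{2\lambda_0^2MB}\Big),$$
where $\xi'$ is an independent copy of $\xi$. We choose $B$ so large that the total variation distance between the two laws is at most $\gamma/4$.

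Given $a$, the restriction of $N$ to $(1/2,1]$ is independent of its restriction to $[0,1/2]$. It is therefore enough to prove (4), with the bound $\gamma/2$, in the experiment where the intensity on $[0,1/2]$ is replaced by $\lambda_0$.

In that experiment, say that digit $j$ is *erased* if both $I_{j,0}$ and $I_{j,1}$ are empty. The digits are erased independently of each other and of $a$, each with probability
$$p=e^{-n\theta(1+1/\kappa)}\ge e^{-2n^*\theta}=\frac{4\log(2/\gamma)}J.$$
Let $Q$ be the number of erased digits among the first $\lceil J/2\rceil$. Condition on the observation and on all the digits other than these $Q$ digits. Then $a$ is uniform on $2^Q$ values, any two of which differ by a non-zero multiple of $s$. At most one of them lies in $(T-s,T]$. The probability in (4) is thus at most
$$\mathbb E\,2^{-Q}=(1-p/2)^{\lceil J/2\rceil}\le e^{-pJ/4}\le\gamma/2,$$
which proves the claim.

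Suppose now that a multiple test satisfies $\mathrm{FWER}(\mathcal R)\le\alpha$ and $\mathrm{FWSR}(\mathcal R)<\delta\sqrt{s/M}$. Since $a+s\le2m$, we have $d_2(\lambda_{a,\xi},H_k)\ge\delta\sqrt{s/M}$ for all $k\ge a+s$. So $T=\max\{k:k\notin\mathcal R\}$ satisfies $a\le T<a+s$ with probability at least $1-\alpha-\beta=\gamma$. This contradicts (4). Therefore
$$\mathrm{mFWSR}(nL)\ge\delta\sqrt{s/M}\ge\delta/\sqrt M.$$

For the last assertion, keep only $\xi\equiv1$ and replace $\delta$ by some $\delta'\in(0,\delta]$. The second moment above is then at most $\exp(n^*L\delta'^2/\lambda_0)$. For $\delta'$ small enough the total variation bound still holds, and the rest of the proof is unchanged. ∎

### 5.2 Proof of Proposition 1

Let $\phi_k$ be the tests given by Lemma 1, all computed on the same observation. Start from $\{u,\dots,v\}=\{0,\dots,M\}$. As long as $u<v$, put $k=\lceil(u+v)/2\rceil$. Replace $v$ by $k-1$ if $\phi_k=1$, and replace $u$ by $k$ otherwise. Let $\hat k$ be the final value. This search follows a fixed binary tree with leaves $0,\dots,M$ and depth $\lceil\log_2(M+1)\rceil$.

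Write $a=a(\lambda)$ and $b=b(\lambda)$. If $\hat k<a$, the paths to the leaves $\hat k$ and $a$ separate at a node $k\le a$ with $\phi_k=1$. This is a wrong decision on the deterministic path to $a$. If $\hat k\ge b$, the paths to $\hat k$ and $b-1$ separate at a node $k\ge b$ with $\phi_k=0$. This is a wrong decision on the deterministic path to $b-1$. A union bound along each path gives the stated risk.

For the second assertion, take $A_k=A_k(r)$ and let $r$ decrease to $\rho(L)$. ∎

### 5.3 Proof of Theorem 2

By Proposition 1, it suffices to treat $n\ge C(\alpha,\beta)\Gamma$, where $\Gamma=2+\log\kappa$.

List the elements of $\mathcal S$ as $\mu_0,\dots,\mu_m$, by increasing value of $a(\cdot)$. Each set $\{\mu_l,\dots,\mu_m\}$ with $l\ge1$ is one of the hypotheses. Since $\mathcal S$ is finite and $\rho(L)=0$, it is testable against its complement at size $L$. By Lemma 1, these tests can be given error probabilities at most $1/8$ at size $L_1=\lceil2\gamma^{-2}\log8\rceil L$.

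Set $h_{ij}=L_1\int(\sqrt{\mu_i}-\sqrt{\mu_j})^2$. By (3), $h_{ij}\ge9/16$ for $i\ne j$. We also use the classical comparison (see [Birgé and Massart, 1998])
$$x\log x-x+1\le\Gamma(\sqrt x-1)^2,\qquad0<x\le\kappa.$$
With $x=y^2$, it follows from two inequalities that are checked by differentiation: $2\log y\le(3y-1)(y-1)/y^2$ for $y\le1$, and $2\log y\le(3y-1)(y-1)/(2y-1)$ for $y\ge1$. Hence, at size $L_1$, the Kullback divergence satisfies $\mathrm{KL}(P_{\mu_j},P_{\mu_i})\le\Gamma h_{ij}$.

Fix $i$, and let $B_t=\{j:h_{ij}\le t\}$. We claim that
$$|B_t|\le2e^{3\Gamma t}\qquad\text{for all }t\geq0.\tag{5}$$
The argument adapts the one-way communication lower bound for comparing two integers [Miltersen et al., 1998]. Let $q=\lfloor\log_2|B_t|\rfloor$. Draw $U$ uniformly from a subset of $B_t$ with $2^q$ elements, and observe $N$ with intensity $\mu_U$ at size $L_1$.

Let $U_1,\dots,U_q$ be the binary digits of the rank of $U$ in this subset, the most significant first. Given $U_1,\dots,U_{l-1}$, the digit $U_l$ is uniform and indicates on which side of a known threshold $U$ lies. One of the tests therefore predicts it with error probability at most $1/8$. The entropy of a Bernoulli variable with parameter $1/8$ is less than $0.38$. So the chain rule and Fano's inequality bound the mutual information from below:
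$$I(U;N)\ge q(\log2-0.38)\ge0.3\,q.$$
On the other hand,
$$I(U;N)\le\max_{j\in B_t}\mathrm{KL}(P_{\mu_j},P_{\mu_i})\le\Gamma t.$$
Since $|B_t|\le2^{q+1}$, this proves (5).

Order the indices $j\ne i$ by increasing $h_{ij}$. By (5), the $l$-th of them satisfies $e^{-6\Gamma h_{ij}}\le4/(l+1)^2$. Put $n_1=12\Gamma+4\log(3/\varepsilon)$. Under $\mu_i$, the probability that the likelihood of $\mu_j$ is at least that of $\mu_i$ is bounded by their affinity. At size $n_1L_1$, the maximum likelihood estimator thus differs from $\mu_i$ with probability at most
$$\sum_{j\ne i}e^{-n_1h_{ij}/2}\le\frac\varepsilon3\sum_{l\ge1}\frac4{(l+1)^2}\le\varepsilon.$$
Rejecting exactly the hypotheses that do not contain this estimator gives $\mathrm{FWER}\le\alpha$ and $\mathrm{FWSR}=0$. ∎

### 5.4 Proof of Theorem 3

Let $f\in[0,\infty)^M$ and let $w$ be positive weights. Define the maximal averages
$$f_j^+=\max_{l\ge j}\frac{\sum_{k=j}^lw_kf_k}{\sum_{k=j}^lw_k},\qquad f_j^-=\max_{l\le j}\frac{\sum_{k=l}^jw_kf_k}{\sum_{k=l}^jw_k},\qquad f_j^*=f_j^+\vee f_j^-.$$
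The next lemma is the Hardy–Littlewood inequality, which we prove by the rising sun argument of [Riesz, 1932]. Similar counting arguments are used in monotonicity testing [Ailon et al., 2007].

**Lemma 2.** *We have $\sum_jw_j(f_j^*)^2\le8\sum_jw_jf_j^2$.*

*Proof.* For $t>0$, let $G_t=\{j:f_j^+>t\}$. Take the smallest $j\in G_t$, and the shortest interval $[j,l]$ on which the average of $f$ exceeds $t$. Every proper initial part of this interval has average at most $t$. Hence every final part has average larger than $t$, and $[j,l]\subset G_t$.

Repeating the construction after $l$ partitions $G_t$ into intervals with averages larger than $t$. Therefore
$$t\sum_{j\in G_t}w_j\le\sum_{j\in G_t}w_jf_j.$$
Integrating in $t$ gives $\frac12\sum_jw_j(f_j^+)^2\le\sum_jw_jf_jf_j^+$. By the Cauchy–Schwarz inequality, $\sum_jw_j(f_j^+)^2\le4\sum_jw_jf_j^2$. The same bound holds for $f^-$, and the lemma follows. ∎

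*Proof of Theorem 3.* Let $v=\max_kE_R[\Psi_k(Z_R)^2]$, which we may assume finite. Write $\mathcal M_j^w(z)$ for the value of $f_j^*$ when $f_k=\Psi_k(z)$.

**Choice of the weights.** For a probability vector $\pi$ on $\{1,\dots,M\}$, set
$$w_j(\pi)=\pi_j+\frac1{8M},\qquad F_j(\pi)=E_R\big[\mathcal M_j^{w(\pi)}(Z_R)^2\big].$$
Each $F_j$ is continuous, by dominated convergence. The weights sum to $9/8$, so Lemma 2 gives
$$\sum_j\pi_jF_j(\pi)\le\sum_jw_j(\pi)F_j(\pi)\le9v.\tag{6}$$

To turn this average bound into a bound for every $j$, we use the map of [Nash, 1951]. Let $e_j(\pi)=(F_j(\pi)-9v)_+$ and $e(\pi)=\sum_je_j(\pi)$. By Brouwer's theorem, the map
$$\pi\longmapsto\Big(\frac{\pi_j+e_j(\pi)}{1+e(\pi)}\Big)_{j\le M}$$
has a fixed point $\pi$, at which $\pi_je(\pi)=e_j(\pi)$ for all $j$. If $e(\pi)>0$, then $F_j(\pi)>9v$ whenever $\pi_j>0$, which contradicts (6). Hence $e(\pi)=0$, and the weights $w=w(\pi)$ satisfy
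$$E_R\big[\mathcal M_j^w(Z_R)^2\big]\le9v\qquad\text{for all }j.\tag{7}$$

**From $R$ to $\lambda$.** Let $\lambda\in\mathcal S$. Superposing on $N$ an independent process with intensity $R-\lambda$ gives a process with intensity $R$. So $Z_R$ has the law of $Z_\lambda+Z'$, where $Z'$ is centred and independent of $Z_\lambda$.

The function $\mathcal M_j^w$ is a maximum of averages of non-negative convex functions, so its square is convex. Jensen's inequality and (7) give $E_\lambda[\mathcal M_j^w(Z_\lambda)^2]\le9v$. By Markov's inequality,
$$P_\lambda\big(\mathcal M_j^w(Z_\lambda)\ge1/2\big)\le36v\qquad\text{for all }j.\tag{8}$$

**The two errors.** Write $a=a(\lambda)$ and $b=b(\lambda)$. Suppose that $\hat k_w<a$. By minimality in (2), the indices with $\phi_k=1$ carry at least half the weight of $\{\hat k_w+1,\dots,a\}$. Each of them is a wrong decision, so it satisfies $\Psi_k(Z_\lambda)\ge1$. Thus $\mathcal M_a^w(Z_\lambda)\ge1/2$.

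Similarly, if $\hat k_w\ge b$, the indices with $\phi_k=0$ carry at least half the weight of $\{b,\dots,\hat k_w\}$, and so $\mathcal M_b^w(Z_\lambda)\ge1/2$. Applying (8) with $j=a$ and with $j=b$ completes the proof. ∎

### 5.5 Proof of Theorem 4

Fix $k$, and fix two non-empty sets $U_i$ and $V_j$ in the covers of $H_k$ and $A_k$. Let $f$ be the element of smallest norm in the $\mathbb L_2$-closure of the convex set $V_j-U_i$. Then $|f|\le R$ and $\|f\|_2\ge D$. Moreover, $\langle f,\lambda-\mu\rangle\ge\|f\|_2^2$ for all $\lambda\in V_j$ and $\mu\in U_i$. The function $g=2f/(L\|f\|_2^2)$ therefore satisfies
$$L\int g(\lambda-\mu)\ge2,\qquad\|g\|_\infty\le\frac{2R}{LD^2},\qquad\|g\|_2^2\le\frac4{L^2D^2}.\tag{9}$$
Let $\mathcal G_k$ be the set of these functions, of which there are at most $K^2$, and let $\mathcal G=\bigcup_k\mathcal G_k$. Put $\|z\|_k=\max_{g\in\mathcal G_k}|z_g|$, and define
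$$\phi_k=\mathbb 1\Big\{\inf_{\mu\in H_k}\|Z_\mu\|_k\ge1\Big\},$$
with $\inf\varnothing=+\infty$. The infimum is a continuous function of the statistics $\int g\,dN$, or is identically infinite, so $\phi_k$ is measurable.

If $\lambda\in H_k$ and $\phi_k=1$, then $\|Z_\lambda\|_k\ge1$. If $\lambda\in A_k$ and $\phi_k=0$, some $\mu\in H_k$ satisfies $\|Z_\mu\|_k<1$. Since $\|Z_\mu-Z_\lambda\|_k\ge2$ by (9), we again have $\|Z_\lambda\|_k\ge1$. Theorem 3 thus applies with
$$\Psi_k(z)=\exp\Big(\frac u2\big(\|z\|_k-1\big)\Big),\qquad u=\frac{LD^2}{8R}.$$
By (9), $u\|g\|_\infty\le1/4$. Since $e^x-1-x\le x^2$ for $|x|\le1$,
$$E_R\,e^{\pm u(Z_R)_g}=\exp\Big(LR\int(e^{\pm ug}-1\mp ug)\Big)\le\exp\big(u^2LR\|g\|_2^2\big)\le e^{u/2}.$$
Summing over $g\in\mathcal G_k$ and over both signs gives $E_R[\Psi_k(Z_R)^2]\le2K^2e^{-u/2}$. This bound is immediate when $\mathcal G_k$ is empty. The result follows from Theorem 3. ∎

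### 5.6 Proofs of the corollaries

**Corollary 1.** Let $\mu\in U_i$ and $\lambda\in V_j$. Testability and (3) give
$$\gamma^2\le L\int(\sqrt\lambda-\sqrt\mu)^2\le\frac{L\kappa}{4R}\|\lambda-\mu\|_2^2.$$
Every pair $(H_k,A_k(r))$ is therefore $(K,D)$-separated with $D^2=4R\gamma^2/(\kappa L)$. At size $nL$, the risk in Theorem 4 is $72K^2e^{-n\gamma^2/(4\kappa)}\le\varepsilon$. ∎

**Corollary 2.** Let $r$ be the stated bound, fix $k$, and put $t=k/M$. The set $H_k$ is convex. For a jump of height $\delta$ at $\tau<t$, the squared distance to $H_k$ is $\delta^2(t-\tau)$ when the baseline is known. When it is unknown, the squared distance is
$$\delta^2\tau(t-\tau)/t\le\delta^2\min(\tau,t-\tau).$$
Every element of $A_k(r)$ thus satisfies $|\delta|\ge r\vee\Delta\geq\sqrt{R/L}\vee\Delta$.

Split $A_k(r)$ according to the sign $\sigma$ of $\delta$ and the integer $i\ge0$ such that $R2^{-i-1}<|\delta|\le R2^{-i}$. There are at most $K$ non-empty pieces. On such a piece, $\ell=r^24^i/R^2$ is at most $r^2/\delta^2$. Hence $\ell\le t-\tau$, and also $\ell\le\tau$ when the baseline is unknown.

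Take $f=\sigma\mathbb 1_{(t-\ell,t]}$ for a known baseline, and $f=\sigma(\mathbb 1_{(t-\ell,t]}-\mathbb 1_{(0,\ell]})$ for an unknown one. For $\lambda$ in the piece and $\mu\in H_k$,
$$\langle f,\lambda-\mu\rangle=|\delta|\ell\ge R2^{-i-1}\ell,\qquad\|f\|_2\le\sqrt{2\ell}.$$
The lower bound extends to the convex hull of the piece. This hull is therefore at distance at least $R2^{-i-1}\sqrt{\ell/2}=r/\sqrt8$ from $H_k$. Theorem 4 with $D^2=r^2/8$ gives risk $\varepsilon$. ∎

**Corollary 3.** Consider the chain $H_k=\{\tau\ge k/M\}$, $A_k=\{\tau\le k/M-\ell\}$. On the event $a(\lambda)\le\hat k<b(\lambda)$, we have
$$\hat k/M-\ell<\tau(\lambda)\le(\hat k+1)/M.$$
A statistic with risk $\alpha/2$ thus gives a confidence interval of length $\ell+1/M$. The first assertion follows from Proposition 1 with $M=\lceil1/\ell\rceil$. The third follows from Theorem 4 by letting $M$ tend to infinity.

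For the second assertion, use the model of Section 5.1, with $\tau(\lambda_{a,\xi})=a/M$ and $\tau(\lambda_0)=1$. Choose $\kappa\ge\log M$ so large that $J=\lfloor\log_2(M/4)\rfloor$, which gives $s\ge\sqrt M/4$. For $0<t\le1$, the set $\{\tau\ge t\}$ is $H_{\lceil tM\rceil}$, which is testable against its whole complement at size $L$. By (4), no interval of length at most $s/M$ has coverage $1-\alpha$ at size $nL$ when $n\le n^*$. Hence $\mathcal L_\alpha(nL)\ge s/M\ge\sqrt\ell/4$. ∎
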